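# Settling Times of Pareto-optimal Points in Communicating Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider communicating Markov decision processes (MDPs) with $k$ long-run average objectives, where memoryless strategies approximate every Pareto-optimal point along almost every play. We ask how long a play must last before its average reward stays above the target minus $\varepsilon$, with probability $1-\delta$. The answer depends on a polynomial-time computable parameter of the point, its *depth* $d\in\{1,\dots,k-1\}\cup\{\infty\}$. For a fixed instance of finite depth, the optimal time for strategies with $m$ memory states and randomized updates is
$$\Theta\Big(\varepsilon^{-2}\ln(1/\delta)\cdot\big(\varepsilon\, m^{2^{d-1}}\big)^{-1/(2^d-1)}\Big),$$
provided that $\delta$ and $\varepsilon m^{2^{d-1}}$ are below a constant depending on the instance. All depths occur. Memoryless strategies therefore have an infinite hierarchy of optimal rates $\varepsilon^{-3},\varepsilon^{-7/3},\varepsilon^{-15/7},\dots$. At infinite depth, $O(\varepsilon^{-2}\ln(1/\delta))$ steps suffice without memory.

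## 1 Introduction

A Markov decision process (MDP) describes a system whose next state depends on a controller's action and on chance. When the system is judged by the long-run averages of several rewards, the designer picks a point on the Pareto curve and looks for a small controller that delivers it. Such a controller is useful only if the averages come close to their limits within the lifetime of the system.

Chatterjee [4] stated that memoryless strategies approximate every Pareto-optimal point within any $\varepsilon>0$, and asked whether $\varepsilon$ can be removed. Brázdil et al. [2] showed that the statement fails for general MDPs. It holds for *communicating* (strongly connected) MDPs, even along almost every play [2, Proposition 5.1], although attaining the point exactly along almost every play may need infinite memory.

These results concern the limit only. We determine how far the approximation theorem can be strengthened to a finite-time guarantee. The *settling time* of a strategy for a point $v$ is the least $T$ such that, with probability at least $1-\delta$, the average reward is at least $v-\varepsilon$ at all times from $T$ on. In irreducible MDPs, memoryless strategies settle in time $O(\varepsilon^{-2}\ln(1/\delta))$, as averages of independent samples do. We show exactly when this rate is lost in communicating MDPs, by how much, and how much memory restores it.

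**Our results.** Fix a communicating MDP with $k$ rewards and a Pareto-optimal point. All constants depend on this instance, and $\varepsilon,\delta$ are sufficiently small. Strategies may randomize both their actions and their memory updates.

1. We assign to the point a *depth* $d\in\{1,\dots,k-1\}\cup\{\infty\}$, computable by linear programming. Every finite depth $d$ occurs in a deterministic MDP with $d+1$ states and $d+1$ rewards (Section 3).
2. Let $d$ be finite and let $\varepsilon m^{2^{d-1}}$ be sufficiently small. Then every strategy with $m$ memory states has settling time
$$\Omega\Big(\varepsilon^{-2}\ln(1/\delta)\cdot\big(\varepsilon\, m^{2^{d-1}}\big)^{-1/(2^d-1)}\Big).$$
This holds for each instance of depth $d$, even if the strategy is tailored to $\varepsilon$ and $\delta$ (Section 4).
3. The bound is attained up to a constant factor, simultaneously in $\varepsilon$, $\delta$ and $m$ (Section 5). So the exponent of $1/\varepsilon$ for memoryless strategies is exactly $2+1/(2^d-1)$, and the rate $\varepsilon^{-2}$ takes $\Theta(\varepsilon^{-1/2^{d-1}})$ memory states. At infinite depth, memoryless strategies already achieve that rate.

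The closest earlier work, besides [2], is that of Cheung [5] and Klaška et al. [7]. Cheung identified the conflict between switching often, which wastes reward, and switching rarely, which unbalances the rewards. He showed that a fixed stationary strategy can have constant error, and obtained error $\tilde O(T^{-1/2})$ for smooth concave objectives with unbounded memory. Klaška et al. showed that memory can stabilize frequencies over short windows, proved NP-hardness of optimizing this stability, and gave a gradient-based synthesis method. Neither work gives rates as a function of the memory size or classifies instances by their rate.

We use several known ideas. The recursion defining the depth is an MDP version of the decomposition used to find zero-weight cycles [6, 8], which was applied to finite-memory mean-payoff strategies in [13]. We bound its length by a dimension argument like that of [3]. Norris, Peres and Zhai [11] condition on a loop erasure to show that hitting times in reversible chains are spread out. We apply this device to vector rewards in arbitrary chains, and we erase loops at one state at a time to get the exact power of $m$. Our upper bound uses timers made of consecutive geometric stages, the discrete form of the Erlang timers shown to be least variable in [1]. Its analysis follows the eigenvalue approach to Chernoff bounds (see [10]).

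## 2 Markov Decision Processes and Settling Times

Vectors are compared coordinatewise, and a scalar added to a vector is added to each coordinate. We write $\|\cdot\|$ for the maximum norm and $\mathbf 1_i$ for a unit vector.

**MDPs and rewards.** An MDP $G=(S,A,p)$ has finite sets $S$ of states and $A$ of actions. A *pair* $e=(s,a)$ has a source $s_e=s$, a successor distribution $p_e\in\mathbb R^S$, and a reward vector $r(e)\in\mathbb R^k$. We assume throughout that $G$ is *communicating*, i.e., its transition graph is strongly connected. Without this assumption a Pareto-optimal point may be far from the average of every play, as when a coin toss selects one of two absorbing states.

**Strategies.** We use the stochastic-update strategies of [2]. An *$m$-memory strategy* has $m$ memory states and an initial distribution on them. It draws the action from a distribution that depends on the current state and memory. It draws the next memory state from a distribution that depends on the memory, the pair just played and the next state. The case $m=1$ gives the memoryless strategies. We write $X_t$ and $e_t$ for the state and the pair at time $t\ge0$.

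**Flows and blocks.** For a vector $x$ indexed by pairs and a function $f$ on pairs, let $f(x)=\sum_e x_ef(e)$ and $|x|=\sum_ex_e$. Put $b(e)=p_e-\mathbf 1_{s_e}$. A *flow* is a vector $x\ge0$ with $b(x)=0$. The flows with $|x|=1$ are the solutions of the constraints $C_{\mathsf{irr}}(G)$ of [4].

An *end component* is a nonempty set of pairs that is strongly connected and whose successors are all among its sources. A flow $x$ is stationary for the memoryless strategy $\sigma_x$ that picks pairs in proportion to $x$. Hence its support splits into end components with disjoint state sets, which we call the *blocks* of the support. If the support of a flow $x'$ lies in that of $x$, then the restriction of $x'$ to each of these blocks is a flow.

**Pareto-optimal points.** In a communicating MDP, the Pareto-optimal vectors of expected inf-long-run averages are the maximal points of
$$\{r(x): x\text{ a flow},\ |x|=1\}$$
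(see [2, Theorem 4.1]). We use only this description. Fix such a point $v$, and put
$$g(e)=r(e)-v,\qquad h(e)=(g(e),b(e)).$$
A flow $x$ is *balanced* if $g(x)=0$, that is, if $h(x)=0$. Since $v$ is a maximal point, a nonzero balanced flow exists, and every flow with $g(x)\ge0$ is balanced.

**Settling time.** Fix any initial state, and let $\mathrm{Avg}_t=\frac1t\sum_{u<t}r(e_u)$. We denote by $\mathrm{Set}_m(\varepsilon,\delta)$ the least $T\ge1$ for which some $m$-memory strategy satisfies
$$\Pr\big(\mathrm{Avg}_t\ge v-\varepsilon\text{ for all }t\ge T\big)\ge1-\delta .$$
We write $L=\ln(1/\delta)$. The letters $c$ and $C$ denote positive constants that depend only on $(G,r,v)$ and may change from line to line. "Small" means below such a constant.

We need the following theorem of the alternative.

**Theorem 1 (Tucker [12]).** *Let $a_1,\dots,a_n$ be real vectors, and let $I$ be the union of the supports of the nonnegative solutions of $\sum_ix_ia_i=0$. There is a linear functional $u$ with $u(a_i)=0$ for $i\in I$ and $u(a_i)\ge1$ for $i\notin I$.*

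## 3 The Depth of a Pareto-optimal Point

Let $E_0=S\times A$. This is the support of a flow $x^0$, and it is a single block. Given $E_j$, let $E_{j+1}$ be the union of the supports of all balanced flows that lie within a single block of $E_j$. Adding finitely many of these flows gives a flow $x^{j+1}$ such that
$$x^{j+1}\text{ has support }E_{j+1}\text{ and is balanced on each block of }E_j.\tag{1}$$
We have $E_0\supseteq E_1\supseteq\cdots$ and $E_1\neq\emptyset$. The *depth* of $v$ is
$$d=\sup\{j:E_j\ne\emptyset\}.$$

**Proposition 1.** *The following hold.*

1. *The depth is infinite if and only if the support of some balanced flow is a single block. In particular, it is infinite in irreducible MDPs.*
2. *If $d$ is finite, then $d\le k-1$.*
3. *For rational $G,r,v$, the depth can be computed in polynomial time.*

*Proof.* 1. If the support of a balanced flow is a single block, then by induction it lies in one block of every $E_j$. Conversely, if $d=\infty$, then $E_{j+1}=E_j\ne\emptyset$ for some $j$, and we restrict $x^{j+1}$ to a block. In an irreducible MDP, every nonzero flow has a single block.

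2. Choose blocks $B_0\supseteq\dots\supseteq B_d$ of $E_0,\dots,E_d$. Let $V_j\subseteq\mathbb R^k\times\{0\}$ be the span of the vectors $h(x)$ for flows $x$ supported in $B_j$, and let $V_{d+1}=\{0\}$. By part 1 and (1), $B_j\not\subseteq E_{j+1}$. Apply Theorem 1 to the vectors $h(e)$ with $e\in B_j$. The resulting functional vanishes on $V_{j+1}$ and is positive on $h(x^j|_{B_j})$. So $V_0\supsetneq\dots\supsetneq V_{d+1}$, and $k\ge d+1$.

3. Given $E_j$, one linear program per pair determines $E_{j+1}$. The sequence is constant after $|S||A|$ rounds. ∎

*Example 1.* For $d\ge1$, consider the following basis of $\mathbb R^{d+1}$:
$$u_i=\mathbf 1_i-\mathbf 1_{i+1}\quad(1\le i\le d),\qquad u_{d+1}=-\mathbf 1_{d+1}.$$
The MDP has states $0,\dots,d$ and deterministic actions *stay*, *up* and *down*. An action that would leave the range is a self-loop. The rewards are as follows.

| Transition | Reward |
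|---|---|
| loop at $0$ | $u_1$ |
| loop at $i\ge1$ | $-u_i$ |
| between $i-1$ and $i$, in either direction | $u_{i+1}$ |

Every reward has coordinate sum at most $0$, and equal weights on loops at $0$ and $1$ give reward $0$. So $v=0$ is Pareto-optimal.

Let $K_i$ be the set of pairs that start and end in $\{0,\dots,i\}$, and let $i\ge1$. Within $K_i$, the vector $u_{i+1}$ occurs only on the two transitions between $i-1$ and $i$. No balanced flow in $K_i$ can therefore use them. All other pairs of $K_i$ are used by one balanced flow: give weight $1$ to each remaining non-loop, and spread weight $2$ over the loops of each state. The loops of a single state carry no nonzero balanced flow.

It follows that, for $1\le j\le d$, the blocks of $E_j$ are $K_{d-j}$ and the set of loops at $d-j+1$, and that $E_{d+1}=\emptyset$. The depth is $d$. ∎

The case $d=2$ gives the intuition for the exponent $7/3$. Switching between $0$ and $1$ at rate $\rho$ creates a debt, which is repaid by spending about a fraction $\rho$ of the time at state $2$. Trips to state $2$ are a pure loss, so their rate must be $O(\varepsilon)$. Without memory, the two kinds of switching contribute variances of order $1/\rho$ and $\rho^2/\varepsilon$ per step. The best choice is $\rho=\varepsilon^{1/3}$, which suggests a settling time of $\varepsilon^{-2}\cdot\varepsilon^{-1/3}$.

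The next lemma lets us use the sets $E_j$ for the pair counts of a play, which form a flow only approximately.

**Lemma 1.** *Let $y\ge0$ be a vector indexed by pairs.*

1. *If $g(y)\ge-\Delta$ and $\|b(y)\|\le\Delta$, then $\|h(y)\|+\sum_{e\notin E_1}y_e\le C\Delta$.*
2. *If $y$ is supported in one block of $E_j$, then $\sum_{e\notin E_{j+1}}y_e\le C\|h(y)\|$.*

*Proof.* For part 2, apply Theorem 1 to the vectors $h(e)$ of the block, and evaluate the functional at $h(y)$.

For part 1, apply it to all vectors $h(e)$ together with $(-\mathbf 1_i,0)$ for $1\le i\le k$. By Pareto optimality, $I=E_1$. Combine these vectors with the nonnegative coefficients $y_e$ and $g_i(y)+\Delta$. The result is $((-\Delta,\dots,-\Delta),b(y))$, which has norm $\Delta$. Hence
$$\sum_{e\notin E_1}y_e+\sum_i\big(g_i(y)+\Delta\big)\le C\Delta,$$
and the claim follows. ∎

## 4 Small Memory Forces Slow Settling

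A finite-memory strategy cannot tell how often it has gone around a loop that restores both state and memory. The number of repetitions is geometric, and so it fluctuates. We show that such loops must be almost balanced if the total reward is concentrated. We then apply this at every level $E_j$.

### 4.1 Erasing loops

A random vector is *compound geometric* if it is the sum of $N$ i.i.d. random vectors, where $N$ is independent of them and $\Pr(N=i)=(1-q)q^i$ for some $0\le q<1$.

**Lemma 2.** *Let $Y$ be a sum of $n$ independent compound geometric vectors. Suppose that $\Pr(\|Y-\mu\|>D)\le\eta$ for some vector $\mu$ and some $0<\eta\le1/100$. Then, with probability at least $1-8\eta$,*
$$\|Y\|\le4D\Big(1+2\sqrt{n/\ln(1/\eta)}\Big).$$

*Proof.* Assume $n\ge1$, and let $K=\lceil2\sqrt{n/\ln(1/\eta)}\,\rceil$. The negative binomial laws
$$P_\tau(i)=(1-q)^\tau q^i\prod_{l=1}^i\Big(1+\frac{\tau-1}{l}\Big),\qquad\tau>0,$$
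satisfy $P_\tau*P_{\tau'}=P_{\tau+\tau'}$, and $P_1$ is geometric. Let $\xi_1,\xi_2,\dots$ be i.i.d. vectors defined like $Y$, but with each of the $n$ counts drawn from its law $P_{1/K}$. We may take $Y=\xi_1+\dots+\xi_K$. Then $Y'=Y+\xi_{K+1}$ has counts with laws $P_{1+1/K}$.

For $\alpha>0$ we have $(1+\alpha/l)^2\le(1+2\alpha/l)(1+\alpha^2/l^2)$. Therefore
$$\sum_i\frac{P_{1+\alpha}(i)^2}{P_1(i)}\le e^{2\alpha^2}\sum_iP_{1+2\alpha}(i)=e^{2\alpha^2}.$$
So the likelihood ratio of the counts of $Y'$ to those of $Y$ has second moment at most $e^{2n/K^2}\le\eta^{-1/2}$. Given the counts, the two sums have the same law. By Cauchy–Schwarz, $\Pr(\|Y'-\mu\|>D)\le\eta^{1/4}$. Since $\xi_{K+1}=Y'-Y$, we obtain
$$\Pr(\|\xi_1\|>2D)\le\eta+\eta^{1/4}\le\tfrac12.\tag{2}$$

Let $\xi'_1,\dots,\xi'_K$ be independent copies of $\xi_1,\dots,\xi_K$. Lévy's inequality [9, Proposition 2.3] states that independent symmetric vectors $\zeta_i$ satisfy $\Pr(\max_i\|\zeta_i\|>a)\le2\Pr(\|\sum_i\zeta_i\|>a)$. Hence
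$$\Pr\big(\max_{i\le K}\|\xi_i-\xi'_i\|>2D\big)\le4\eta.$$
If some $i\le K$ has $\|\xi_i\|>4D$, consider the first such $i$. By (2), $\|\xi'_i\|\le2D$ with conditional probability at least $1/2$. Thus $\Pr(\max_{i\le K}\|\xi_i\|>4D)\le8\eta$. Outside this event, $\|Y\|\le4DK$. ∎

**Marks and pieces.** Fix an $m$-memory strategy. Mark each step with probability $\lambda\in(0,1)$, independently of everything else. The pair, the memory state and the mark of a step form its *configuration*. The configurations form a time-homogeneous Markov chain, and $m|S||A|$ of them are unmarked.

An *$\ell$-run* is a run of this chain up to and including the $\ell$-th marked step. Let $\tau_\ell$ be its length, and let $H_\ell=\sum_{t<\tau_\ell}h(e_t)$.

Let $F_j$ be the set of configurations that are marked or whose pair is outside $E_j$. Cutting an $\ell$-run after every visit to $F_j$ divides it into *$j$-pieces*. All steps of a $j$-piece except the last lie in one block of $E_j$.

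**Erasure.** Let $\Gamma$ be a set of unmarked configurations whose pairs lie in one block of $E_j$. Scan each $j$-piece from left to right. On meeting $z\in\Gamma$, delete the steps from this one up to, but not including, the last visit to $z$ in the piece. Keep that last visit and continue after it. We call this the *$(j,\Gamma)$-erasure*, and we call the remaining sequence the *skeleton*. The skeleton keeps all visits to $F_j$, and it contains each $z\in\Gamma$ at most once per piece.

**Lemma 3.** *Consider an $\ell$-run from any initial distribution. Suppose that $\Pr(\|H_\ell-\mu\|>D)\le\eta^2$ for some $\mu$ and some $0<\eta\le1/100$. Let $n$ be the number of steps of the skeleton that lie in $\Gamma$. With probability at least $1-9\eta$, the $(j,\Gamma)$-erasure deletes at most*
$$CD\Big(1+\sqrt{n/\ln(1/\eta)}\Big)$$
*steps whose pair is outside $E_{j+1}$.*

*Proof.* An *excursion* from $z$ is a path that starts at $z$ and stops just before the first return to $z$. Its weight is the product of its transition probabilities, including that of the return.

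Fix a skeleton of positive probability. The runs with this skeleton are obtained, each exactly once, by inserting a finite sequence of excursions from $z$ before each occurrence of each $z\in\Gamma$. The permitted excursions are those that avoid $F_j$ and the members of $\Gamma$ occurring earlier in the same piece of the skeleton.

The probability of such a run is a positive factor depending only on the skeleton, times the product of the weights of the inserted excursions. These probabilities have a finite sum. So at each position the permitted excursions have total weight less than $1$. Given the skeleton, the $n$ inserted sequences are therefore independent, and each consists of a geometric number of i.i.d. excursions.

Let $Y$ be the sum of $h$ over the deleted steps. Given the skeleton, $Y$ is a sum of $n$ independent compound geometric vectors, and $H_\ell-Y$ is constant. By Markov's inequality, with probability at least $1-\eta$ the skeleton satisfies
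$$\Pr(\|H_\ell-\mu\|>D\mid\text{skeleton})\le\eta.$$
For such skeletons, Lemma 2 bounds $\|Y\|$ with conditional probability at least $1-8\eta$. All deleted steps lie in the block of $E_j$ associated with $\Gamma$, so Lemma 1(2) completes the proof. ∎

### 4.2 The lower bound

The lower bound needs less than settling. It is enough that the strategy succeeds separately at each time in a bounded window.

**Theorem 2.** *Let $G$ be communicating, let $v$ be Pareto-optimal of finite depth $d$, and let $\varepsilon,\delta$ be small. Let $T\ge L/\varepsilon^2$ be an integer, and put $W=\varepsilon^2T/L$. If an $m$-memory strategy satisfies $\Pr(\mathrm{Avg}_t\ge v-\varepsilon)\ge1-\delta$ for every integer $t\in[T,8T]$, then*
$$\varepsilon\, m^{2^{d-1}}\,W^{2^d-1}\ge c .$$

*Proof.* Put $R=\lceil6L\rceil$, $\lambda=R/(2T)$ and $\eta=\delta^{1/3}$. Define
$$\nu_j=W(\varepsilon/W)^{2^{1-j}},\qquad\text{so that}\quad\nu_1=\varepsilon,\quad\nu_{j+1}=\sqrt{W\nu_j}\ge\nu_j .$$

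*Step 1: concentration at the marks.* The Chernoff bounds give $\Pr(\tau_R<T)\le e^{-R/6}\le\delta$ and $\Pr(\tau_{2R}>8T)\le e^{-R/2}\le\delta$.

Fix $t\in[T,8T]$, and let $y$ count the pairs played in the first $t$ steps. By assumption, $g(y)\ge-8\varepsilon T$ with probability at least $1-\delta$. Also
$$b(y)=\sum_{u<t}\big(p_{e_u}-\mathbf 1_{X_{u+1}}\big)+\mathbf 1_{X_t}-\mathbf 1_{X_0},$$
and the sum is a martingale with bounded increments. By Azuma's inequality, $\|b(y)\|\le C\sqrt{TL}\le C\varepsilon T$ with probability at least $1-\delta$.

The marks are independent of the play, so we may apply these bounds at time $\tau_\ell$. By Lemma 1(1), there is $D=C\varepsilon T\ge2R$ such that, for each $\ell\in\{R,2R\}$, with probability at least $1-4\delta$,
$$\|H_\ell\|\le D\ \text{ and the $\ell$-run has at most $D$ steps outside }E_1.\tag{3}$$
For these $D$ and $\eta$, the bound of Lemma 3 is at most
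$$C\big(\varepsilon T+\sqrt{WTn}\big).\tag{4}$$

*Step 2: good configurations.* Call an unmarked configuration $z$ *good* if there are $\ell\in(R,2R]$ and $\mu$ with the following property. With probability at least $1-\eta^2$, the $\ell$-run from $z$ satisfies $\|H_\ell-\mu\|\le D$ and has at most $D$ steps outside $E_1$. Call the other unmarked configurations *bad*.

Suppose that the original run first meets a bad configuration before its $R$-th mark. Then more than $R$ marks of the $2R$-run remain. Apply the strong Markov property, with $-\mu$ equal to the sum of $h$ collected so far. It shows that (3) fails for the $2R$-run with conditional probability greater than $\eta^2$. Hence the $R$-run meets a bad configuration with probability at most $4\delta/\eta^2=4\eta$.

*Step 3: a good configuration occurs in few pieces.* For $z\notin F_j$, let $N_j(z)$ be the number of $j$-pieces that visit $z$. We claim that, in the original $R$-run,
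$$\mathbb E[N_j(z)]\le CT\nu_j\qquad\text{for }1\le j\le d\text{ and all good }z\notin F_j.\tag{5}$$

First consider the $\ell$-run from $z$ that witnesses goodness. With probability at least $1-\eta^2$, it has $N_1(z)\le D+2R\le CT\nu_1$.

For $1\le i<j$, consider the $(i,\{z\})$-erasure, for which $n=N_i(z)$. Take two consecutive visits to $z$ that lie in the same $i$-piece but in different $(i+1)$-pieces. They are separated by a step outside $E_{i+1}$, and the erasure deletes this step. By Lemma 3 and (4), with probability at least $1-9\eta$,
$$N_{i+1}(z)\le N_i(z)+C\Big(\varepsilon T+\sqrt{WTN_i(z)}\Big).$$
By induction on $i$, there is a positive integer $a\le CT\nu_j$ such that the $\ell$-run from $z$ has $N_j(z)\le a$ with probability at least $1-\eta^2-9d\eta\ge1/2$.

Now return to the original $R$-run. Apply the strong Markov property at the first visit to $z$ in the $(ia+1)$-th of the $j$-pieces that visit $z$. Fewer than $\ell$ marks remain, so
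$$\Pr\big(N_j(z)>(i+1)a\big)\le\tfrac12\Pr\big(N_j(z)>ia\big)\qquad(i\ge0).$$
Thus $\mathbb E[N_j(z)]\le2a$, which proves (5).

*Step 4: counting all steps.* By (5) and Markov's inequality, there is $n^*=CmT\nu_d$ such that, with probability at least $3/4$, the $R$-run satisfies
$$\sum_{j=1}^d\ \sum_{\text{good }z\notin F_j}N_j(z)\le n^*.$$
For each $1\le j\le d$ and each block $B$ of $E_j$, apply Lemma 3 to the $R$-run, taking for $\Gamma$ all unmarked configurations with pair in $B$. Its hypothesis holds by (3), since $4\delta\le\eta^2$. There are at most $d|S|$ such applications.

For small $\delta$, some $R$-run satisfies all these conclusions, satisfies (3), has length at least $T$, and meets no bad configuration. Fix such a run. Each of the applications has $n\le\sum_{z\in\Gamma}N_j(z)\le n^*$. An unmarked step in $B\setminus E_{j+1}$ is either deleted or is one of these $n$ steps. So there are at most $n^*+C(\varepsilon T+\sqrt{WTn^*})$ such steps.

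Since $E_{d+1}=\emptyset$, every step is marked, or lies outside $E_1$, or is counted in this way for some $j$ and $B$. Summing and dividing by $T$ gives
$$1\le C\Big(\varepsilon+m\nu_d+\sqrt{Wm\nu_d}\Big).$$
As $\varepsilon$ is small and $W\ge1$, we get $Wm\nu_d\ge c$. Raising this to the power $2^{d-1}$ proves the theorem. ∎

## 5 Attaining the Lower Bound

### 5.1 The strategies

Let $d$ be finite, let $\varepsilon$ be small, and assume for now that $\varepsilon m^{2^{d-1}}\le1$. Scale the flows $x^0,\dots,x^d$ so that their nonzero entries are at least $1$. Choose a block $B$ of $E_{d-1}$ that meets $E_d$, and let $x^*$ be the restriction of $x^d$ to $B$. By (1), $x^*$ is balanced.

**Parameters.** Let $M=\max\{1,\lfloor m/(3|S|)\rfloor\}$, and note that $\varepsilon M\le1$. A constant $\gamma\in(0,1]$ will be chosen in Lemma 6. Until then, no constant depends on it. Put
$$W=\big(\gamma\varepsilon M^{2^{d-1}}\big)^{-1/(2^d-1)}\ge1,\qquad\rho_{d-1}=\frac1{WM},\qquad\rho_{j-1}=\frac{\rho_j^2}W\quad(1\le j<d).$$
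Then all $\rho_j$ are at most $1$, and $\rho_0=W^{1-2^d}M^{-2^{d-1}}=\gamma\varepsilon$.

The strategy is described by weights $x_e>0$ on a set of *moves*. Let $\pi(s)$ be the total weight of the moves with source $s$. At $s$, the strategy picks such a move $e$ with probability $x_e/\pi(s)$, carries it out, and repeats.

**The case $m<3|S|$.** The moves are the pairs, and
$$x=x^*+\sum_{j<d}\rho_jx^j.$$
This strategy is memoryless.

**The case $m\ge3|S|$.** We add one compound move $\star$, the *tour*. Pick states $s_1,\dots,s_l$, one in each block of the support of $x^*$. A *stage* at $s_i$ follows $\sigma_{x^*}$ for a number of returns to $s_i$ that is geometric on $\{1,2,\dots\}$ with mean $W\sum_ax^*_{(s_i,a)}$. By the cycle formula for stationary measures, the expected pair counts of a stage are $W$ times the restriction of $x^*$ to the block of $s_i$.

The tour starts at $s_1$. For $i=1,\dots,l$, it performs $M$ stages at $s_i$ and then plays uniformly among the available pairs of $B$ until it reaches $s_{i+1}$, where $s_{l+1}=s_1$. Thus $s_\star=s_1$ and $p_\star=\mathbf 1_{s_1}$.

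Let $w$ be the vector of expected pair counts of the $l$ connecting walks. It depends only on the instance and is supported in $B$. It is a flow, since $b(w)=\sum_i(\mathbf 1_{s_{i+1}}-\mathbf 1_{s_i})=0$. The expected pair counts of the whole tour are $WMx^*+w$.

Rescale $x^{d-1}$ so that $x^{d-1}_e\ge1+w_e$ on $E_{d-1}$. Give the tour the weight $x_\star=\rho_{d-1}$, and give the pairs the weights
$$\sum_{j<d}\rho_jx^j-\rho_{d-1}w .$$
The strategy needs one memory state for each stage and each walk, and one for playing pairs. This makes $l(M+1)+1\le3|S|M\le m$ memory states.

In both cases the weights have the following properties.

- **(P1)** $\sum_ex_ep_e(s)=\pi(s)$ for every state $s$.
- **(P2)** $x_e\ge\rho_j$ for all $e\in E_j$ and $j<d$.
- **(P3)** The expected pair counts of the moves, weighted by $x$, sum to $x^*+\sum_{j<d}\rho_jx^j$. The total mass of this vector lies in $[1,C]$.

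### 5.2 The analysis

Fix a coordinate $i\le k$, and put $\theta=\rho_0/W$. Let $Y_e$ be the sum of $g_i+\varepsilon/2$ over the steps of one execution of the move $e$.

**Lemma 4.** $\sum_ex_e\,\mathbb E\big[Y_e^2\exp(2\theta|Y_e|)\big]\le CW$.

*Proof.* The pairs contribute at most $C$, so consider the tour. Return and hitting times in a fixed finite irreducible chain have exponential tails. Hence the length $Z$ of a stage or a walk satisfies $\mathbb E\exp(cZ/W)\le2$.

We use the standard fact that $\mathbb E\exp(|\xi|/K)\le2$ implies $\mathbb E\exp(\alpha(\xi-\mathbb E\xi))\le\exp(C\alpha^2K^2)$ for $|\alpha|\le c/K$ [14, Section 2.7]. The $O(M)$ stages and walks are independent, so
$$\mathbb E\exp\big(\alpha(Y_\star-\mathbb EY_\star)\big)\le\exp(C\alpha^2W^2M)\qquad\text{for }|\alpha|\le c/W.$$
Since $x^*$ is balanced, $|\mathbb EY_\star|\le C(1+\varepsilon WM)\le CW$. Therefore $\mathbb E\exp\big(c|Y_\star|/(W\sqrt M)\big)\le C$.

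The quantity $\theta W\sqrt M\le\sqrt\varepsilon$ is small. It follows that $\mathbb E[Y_\star^2\exp(2\theta|Y_\star|)]\le CW^2M$. Multiplying by $x_\star=1/(WM)$ gives the claim. ∎

For $\varphi:S\to[0,1]$, define the energy
$$\mathcal E=\sum_{e,s}x_ep_e(s)\big(\varphi(s)-\varphi(s_e)\big)^2.$$
Any two states of a block are joined within it by a path of length less than $|S|$. So (P2) implies that, for $j<d$,
$$\varphi\text{ and }\varphi^2\text{ vary by at most }C\sqrt{\mathcal E/\rho_j}\text{ on each block of }E_j.\tag{6}$$

**Lemma 5.** *We have $\sum_ex_e\mathbb E[Y_e]\le C\varepsilon$. Moreover, every $\varphi:S\to[0,1]$ satisfies*
$$\sum_ex_e\mathbb E[Y_e]\,\varphi(s_e)^2\ \ge\ \frac\varepsilon2\min\varphi^2-C\rho_0-C\sqrt{W\mathcal E}.$$

*Proof.* The first claim follows from (P3), because $x^*,x^1,\dots,x^{d-1}$ are balanced and $\rho_0\le\varepsilon$.

For the second claim, the terms $\varepsilon/2$ contribute at least $\frac\varepsilon2\min\varphi^2$ by (P3). The terms $g_i$ contribute
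$$\sum_{j<d}\rho_j\sum_ex^j_e\,g_i(e)\,\varphi(s_e)^2+J,$$
where, in the memoryless case and in the case with a tour respectively,
$$J=\sum_ex^*_e\,g_i(e)\,\varphi(s_e)^2,\qquad J=\rho_{d-1}\sum_ew_e\,g_i(e)\big(\varphi(s_1)^2-\varphi(s_e)^2\big).$$

The summand for $j=0$ has absolute value at most $C\rho_0$. For $j\ge1$, property (1) lets us subtract a constant from $\varphi^2$ on each block of $E_{j-1}$. By (6), the summand then has absolute value at most $C\rho_j\sqrt{\mathcal E/\rho_{j-1}}=C\sqrt{W\mathcal E}$.

In the memoryless case $M=1$, and the same argument gives $|J|\le C\sqrt{\mathcal E/\rho_{d-1}}=C\sqrt{W\mathcal E}$. With a tour, (6) gives $|J|\le C\sqrt{\rho_{d-1}\mathcal E}\le C\sqrt{W\mathcal E}$. ∎

Consider the irreducible nonnegative matrix
$$Q(s,s')=\sum_{e:\,s_e=s}\frac{x_e}{\pi(s)}\,p_e(s')\,\mathbb E\exp(-\theta Y_e).$$
Let $\Lambda$ be its Perron eigenvalue, and let $\varphi>0$ satisfy $Q\varphi=\Lambda\varphi$ and $\max\varphi=1$.

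**Lemma 6.** *If $\gamma$ and $\varepsilon$ are small, then $\min\varphi\ge1/2$ and $\Lambda\le1$.*

*Proof.* Let $\beta_e=\mathbb E\exp(-\theta Y_e)-1$ and $N=\sum_s\pi(s)\varphi(s)^2$. Multiply the eigenvalue equation at $s$ by $\pi(s)\varphi(s)$ and sum over $s$. Using (P1), we get
$$(\Lambda-1)N=\sum_{e,s}x_ep_e(s)\beta_e\varphi(s_e)\varphi(s)-\frac{\mathcal E}2\ \le\ \sum_ex_e(\beta_e+\beta_e^2)\varphi(s_e)^2-\frac{\mathcal E}4.$$
The inequality uses $ab\le a^2+b^2/4$ with $a=\beta_e\varphi(s_e)$ and $b=\varphi(s)-\varphi(s_e)$.

Taylor's theorem and Jensen's inequality give
$$\beta_e+\beta_e^2\le-\theta\,\mathbb E[Y_e]+2\theta^2\,\mathbb E\big[Y_e^2\exp(2\theta|Y_e|)\big].$$
Now apply Lemmas 4 and 5. The term $C\theta\sqrt{W\mathcal E}$ is at most $\mathcal E/8+2C^2\theta^2W$, and $\theta W=\rho_0=\gamma\varepsilon$. Hence
$$(\Lambda-1)N\le\theta\varepsilon\Big(C\gamma-\tfrac12\min\varphi^2\Big)-\frac{\mathcal E}8.\tag{7}$$

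For a bound in the other direction, take logarithms in the eigenvalue equation, apply Jensen's inequality, and sum with weights $\pi(s)$. The terms $\ln\varphi$ cancel by (P1), which leaves
$$\Big(\sum_s\pi(s)\Big)\ln\Lambda\ge-\theta\sum_ex_e\mathbb E[Y_e]\ge-C\theta\varepsilon.$$
Since $\Lambda-1\ge\ln\Lambda$ and $0<N\le\sum_s\pi(s)$, we obtain $(\Lambda-1)N\ge-C\theta\varepsilon$.

Together with (7), this gives $\mathcal E\le C\theta\varepsilon$. By (6) with $j=0$, the function $\varphi$ varies on $S$ by at most $C\sqrt{\theta\varepsilon/\rho_0}=C\sqrt{\varepsilon/W}\le1/2$. So $\min\varphi\ge1/2$. For small $\gamma$, the right side of (7) is then negative, and so $\Lambda\le1$. ∎

**Theorem 3.** *Let $G$ be communicating, let $v$ be Pareto-optimal of depth $d$, and let $\varepsilon,\delta$ be small. If $d$ is finite, then for all $m\ge1$,*
$$\mathrm{Set}_m(\varepsilon,\delta)\le C\,\frac L{\varepsilon^2}\,\max\Big\{1,\ \big(\varepsilon m^{2^{d-1}}\big)^{-1/(2^d-1)}\Big\}.$$
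*If $d=\infty$, then $\mathrm{Set}_1(\varepsilon,\delta)\le CL/\varepsilon^2$.*

*Proof.* Let $U_t=\sum_{u<t}(g_i(e_u)+\varepsilon/2)$. If coordinate $i$ of $\mathrm{Avg}_t$ is below $v_i-\varepsilon$ at some time $t\ge T$, then $U_t\le-\varepsilon T/2$. We bound the probability of the latter event.

Let $d$ be finite. Replacing $m$ by $\lfloor\varepsilon^{-1/2^{d-1}}\rfloor$ if it is larger, we may use the strategy of Section 5.1. Let $t^+$ be the first time at or after $t$ at which a new move is due. Let $\mathcal F_t$ record the play and the progress of the moves up to time $t$, but not the choice of a move that begins at $t$. Put
$$\Phi_t=\mathbb E\big[\exp(-\theta U_{t^+})\,\varphi(X_{t^+})\mid\mathcal F_t\big].$$
Then $\mathbb E[\Phi_{t+1}\mid\mathcal F_t]$ equals $\Lambda\Phi_t$ if $t^+=t$, and equals $\Phi_t$ otherwise. By Lemma 6, $\Phi$ is a nonnegative supermartingale with $\Phi_0\le1$.

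The expected remaining length of a tour is always at most $CWM$, and $\theta WM\le\varepsilon M\le1$. Jensen's inequality and $\varphi\ge1/2$ therefore give $\Phi_t\ge c\exp(-\theta U_t)$. By the maximal inequality for nonnegative supermartingales,
$$\Pr\big(\exists t:\ U_t\le-\varepsilon T/2\big)\le C\exp(-\theta\varepsilon T/2)=C\exp\Big(-\frac{\gamma\varepsilon^2T}{2W}\Big).$$
A union bound over the $k$ coordinates shows that $T=\lceil CWL/\varepsilon^2\rceil$ suffices. Since $M\ge m/(6|S|)$, this is the stated bound.

Now let $d=\infty$. By Proposition 1, some balanced flow $x$ has a single block. Play $\sigma_x$ on the states of that block and uniformly elsewhere. The resulting chain has one recurrent class, on which $g$ has mean $0$. By the Poisson equation, $\sum_{u<t}g_i(e_u)$ is within $C$ of a martingale $Z_t$ with $Z_0=0$ and bounded increments. For $\theta=c\varepsilon$, Hoeffding's lemma shows that $\exp(-\theta(Z_t+\varepsilon t/2))$ is a supermartingale. The maximal inequality now gives failure probability at most $C\exp(-c\varepsilon^2T)$. ∎

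We combine the two bounds.

**Theorem 4.** *Let $G$ be communicating, and let $v$ be Pareto-optimal of finite depth $d$. For all $m\ge1$ and $\varepsilon,\delta>0$ such that $\delta$ and $\varepsilon m^{2^{d-1}}$ are small,*
$$\mathrm{Set}_m(\varepsilon,\delta)=\Theta\Big(\varepsilon^{-2}\ln(1/\delta)\cdot\big(\varepsilon\, m^{2^{d-1}}\big)^{-1/(2^d-1)}\Big),$$
*with constants that depend only on $(G,r,v)$.*

*Proof.* The upper bound is Theorem 3. For the lower bound, apply Theorem 2 with $T=\max\{\mathrm{Set}_m(\varepsilon,\delta),\lceil L/\varepsilon^2\rceil\}$. It gives
$$\varepsilon^2T/L\ge c\,\big(\varepsilon m^{2^{d-1}}\big)^{-1/(2^d-1)}.$$
When $\varepsilon m^{2^{d-1}}$ is small, the right side is at least $3$. Hence $T=\mathrm{Set}_m(\varepsilon,\delta)$. ∎

**Corollary 1.** *Consider Pareto-optimal points of communicating MDPs with $k\ge2$ objectives. For each instance, fix a small $\delta$ and let $\varepsilon\to0$.*

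1. *For each fixed $m$, the optimal settling time is either $O(\varepsilon^{-2})$ or $\Theta(\varepsilon^{-2-1/(2^d-1)})$ for some $d\in\{1,\dots,k-1\}$. Each of these $k-1$ exponents occurs.*
2. *At finite depth $d$, settling time $O(\varepsilon^{-2})$ is achievable with $m(\varepsilon)$ memory states if and only if $m(\varepsilon)=\Omega(\varepsilon^{-1/2^{d-1}})$.*

*Proof.* Combine Theorems 3 and 4 with Proposition 1 and Example 1. If $k>d+1$, pad the example with zero rewards. ∎

**Concluding remarks.** In communicating MDPs, the approximation theorem proposed in [4] comes with a finite-time guarantee. At finite depth, the best such guarantee is fixed by the depth, and no constant amount of memory improves its exponent. Three questions remain open.

- Our lower bound covers deterministic memory updates, but the tour uses randomized ones. What is the optimal trade-off with deterministic updates as $m$ grows?
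- At infinite depth, or with memory beyond the range of Theorem 4, we prove only the upper bound $O(\varepsilon^{-2}\ln(1/\delta))$. Which instances admit faster rates?
- How do the constants depend on the size of the MDP?
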